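# Minimax Distributed Projection-Free Online Learning for Smooth Losses: Linear Speedup and Additive Network Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed online convex optimization with smooth losses, where each of $n$ learners may solve one linear optimization per round. The known regret bound that exploits smoothness is $\mathcal O(n^{5/4}\rho^{-1/2}\sqrt d\,T^{2/3})$, with $\rho$ the spectral gap and $d$ the dimension. We determine the minimax regret up to logarithmic factors. Let $\Delta$ be the diameter of the network, $w\le\sqrt d$ the normalized Gaussian width of the decision set, and $\kappa\le1$ the normalized smoothness. On every connected graph, and for all $T\ge w^6+\Delta w^2$, the minimax regret is
$$\tilde\Theta\big(n\sqrt{\Delta T}+\sqrt{\kappa nwT}\big).$$
The first term is unavoidable even with projections. The second is the price of avoiding them. It does not depend on the topology, and it grows only as $\sqrt n$ although the regret sums $n$ losses. Our main tool is an estimator of a regularized perturbed leader that is always feasible, has small variance and is almost unbiased. This allows the learners to pool their oracle calls by plain averaging.

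## Introduction

In distributed online convex optimization (D-OCO), $n\ge2$ learners occupy the vertices of a connected graph. In round $t$, learner $i$ picks $x_{t,i}$ from a convex set $\mathcal K\subset\mathbb R^d$, sees a convex local loss $f_{t,i}$, and exchanges one message with each neighbor. Its performance is measured on the global losses $f_t=\sum_jf_{t,j}$:
$$\mathrm{Regret}_i=\sum_{t=1}^Tf_t(x_{t,i})-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
Projection-free methods access $\mathcal K$ through linear optimization, which is often much cheaper than projection.

For smooth losses and an oblivious adversary, Wang et al. (2023) proved that their method D-OSPA has expected regret $\mathcal O(n^{5/4}\rho^{-1/2}\sqrt d\,T^{2/3})$, using one linear optimization per learner per round on average. They noted that the need for the dimension factor was open. In their bound, the costs of the network and of the set multiply. The bound also gains nothing from the fact that the network as a whole solves $n$ linear optimizations per round.

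More accurate sampling does not remove these two features from the usual analysis of Follow-the-Perturbed-Leader (FPL). With perturbation scale $\sigma$ and communication delay $\tau$, that analysis gives $n(\sigma w+\tau T/\sigma)\ge n\sqrt{\tau wT}$ even if the expected leader is computed exactly. A quadratic regularizer decouples the two terms. However, it turns the decision into the solution of a nonlinear equation. Sample estimates of that solution are biased, and averaging over learners does not reduce bias.

We remove the bias without leaving $\mathcal K$. The contributions are as follows.

- We construct a feasible, nearly unbiased estimator of the regularized perturbed leader from stored oracle answers (Theorem 1).
- We use it in the Distributed Debiased Projection-Free Algorithm (D-DPA). Its regret is $\tilde{\mathcal O}(n\sqrt{\tau T}+\sqrt{\kappa nwT})$ plus terms of lower order in $T$ (Theorem 2).
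- We prove a matching lower bound on every connected graph (Theorem 3). Both bounds extend to any number of oracle calls per round.

## Related Work

### Projection-Free Methods in Centralized OCO

Online Frank-Wolfe has $\mathcal O(T^{3/4})$ regret (Hazan and Kale 2012). For linear losses, FPL (Kalai and Vempala 2005) with Gaussian noise has $\mathcal O(d^{1/4}\sqrt T)$ regret (Abernethy et al. 2014). Hazan and Minasyan (2020) obtained $\mathcal O(\sqrt d\,T^{2/3})$ for smooth losses.

The rate $T^{3/4}$ is now known to be optimal in unrestricted dimension (Aggarwal 2026; Sinha 2026; Weibel et al. 2026). The instance of Weibel et al. has linear losses, so any faster rate for smooth losses must depend on some measure of the size of $\mathcal K$. Aggarwal also proves an $\Omega(T^{2/3})$ bound for smooth losses on the product of a cube and a simplex. Our oracle lower bound rescales that construction.

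### Projection-Free Methods in D-OCO

Zhang et al. (2017) gave the first $\mathcal O(T^{3/4})$ bound, and Wan, Tu, and Zhang (2020) reduced its communication. Wan et al. (2024) combined blocking with accelerated gossip to obtain $\mathcal O(nT^{3/4}+n\rho^{-1/4}\sqrt{T\log n})$. They also proved an $\Omega(n\rho^{-1/4}\sqrt T)$ lower bound that holds even with projections. Lu, Pedramfar, and Aggarwal (2026) reach $\tilde{\mathcal O}(\sqrt T)$ with a separation oracle, which is a different access model.

### Sample Reuse and Bias Reduction

Reweighting Gaussian samples to estimate smoothed gradients near a reference point is the ReSQue technique of Carmon et al. (2023). Extrapolating over sample sizes is the generalized jackknife (Schucany, Gray, and Owen 1971). Dieuleveut, Durmus, and Bach (2020) apply extrapolation to stochastic gradient descent, and Low, Kliuchnikov, and Wiebe (2019) use well-conditioned extrapolation of high order. Asi et al. (2021) estimate proximal points with small bias by multilevel Monte Carlo. Our setting also requires a fixed oracle budget and an output that is a convex combination of oracle answers.

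## Main Results

We state the setting first, then the estimator, the online method and the lower bound.

### Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\xi$ is a standard Gaussian vector, and $C$ denotes absolute constants.

**Assumption 1.** The set $\mathcal K$ is convex and compact, $\|x\|\le D$ on $\mathcal K$, and a point $x_0\in\mathcal K$ is known. A number $w\ge1$ is known with $\mathbb E\max_{x\in\mathcal K}\langle\xi,x\rangle\le wD$.

The choice $w=\sqrt d$ is always valid. For a polytope with $K\ge2$ vertices one may take $w=\sqrt{2\ln K}$. For a trace-norm ball of $d_1\times d_2$ matrices one may take $w=\sqrt{d_1}+\sqrt{d_2}$.

**Assumption 2.** The local losses are convex and fixed before the game. On $\mathcal K$, their gradients have norm at most $G$ and are $\beta$-Lipschitz.

We put $\kappa=\beta D/G$, and enlarge $G$ if necessary so that $\kappa\le1$.

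**Definition 1.** The oracle $\mathcal O_{\mathcal K}(\lambda)$ returns a maximizer in $h(\lambda)=\max_{x\in\mathcal K}\langle\lambda,x\rangle$. Each learner may call it $\nu$ times per round, for an integer $\nu\ge1$.

The budget of D-OSPA corresponds to $\nu=1$. The notation $\tilde{\mathcal O}$ hides powers of $\log(\nu nT)$.

**Definition 2.** An integer $\tau\ge1$ is an *averaging time* if $\tau$ rounds of communication turn any local vectors $z_1,\dots,z_n$ into $\sum_jA_{ij}z_j$ at learner $i$. Here $A$ is a fixed row-stochastic matrix with $\sum_j|A_{ij}-1/n|\le T^{-2}$ for all $i$.

**Remark 1.** Summing along a breadth-first tree gives $\tau=2\Delta$. Suppose instead that the learners can only gossip with a symmetric doubly stochastic matrix $P$ whose second eigenvalue is $1-\rho$. Chebyshev acceleration (Scaman et al. 2017) then gives $\tau=\mathcal O(\rho^{-1/2}\log(nT))$. The resulting matrix has all entries within $1/(nT^2)$ of $1/n$, so it is nonnegative.

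### Methods

In the algorithms and proofs we rescale so that $G=D=1$ and $\beta=\kappa$. For $\sigma>0$ and an integer $k\ge1$, define
$$\Phi(\lambda)=\mathbb E\,h(\lambda+\sigma\xi),\qquad \Psi(\theta)=\min_\lambda\Big\{\Phi(\lambda)+\frac{\|\lambda-\theta\|^2}{2k\sigma}\Big\},$$
and let $\lambda(\theta)$ be the minimizer. When $\theta$ is the negative sum of past gradients, we would like to play the *regularized perturbed leader*
$$y(\theta)=\nabla\Psi(\theta)=\frac{\theta-\lambda(\theta)}{k\sigma}=\mathbb E\,\mathcal O_{\mathcal K}(\lambda(\theta)+\sigma\xi)\in\mathcal K. \tag{1}$$
By standard properties of Moreau envelopes, $\lambda(\cdot)$ is $1$-Lipschitz and $y(\cdot)$ is $1/(k\sigma)$-Lipschitz.

We use the parameters
$$p=\lceil\log_2(2\nu T)\rceil,\quad L=20p,\quad \varepsilon=\frac1{8p^3},\quad r=\frac{\varepsilon}{6\sqrt L},\quad \Gamma=\Big(\frac{720Lp}{r}\Big)^2,$$
$$\gamma=\frac1{1+k},\qquad q=1-\gamma,\qquad N=(1+k)L,$$
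and an integer batch size $b\ge\Gamma(1+k)$.

### Debiased Regularized Perturbed Leader

Fix an *anchor* $\lambda_0\in\mathbb R^d$. Let $W(u,\xi)=\exp(u^\top\xi-u^\top u/2)$ and
$$c(u)=\nabla\Phi(\lambda_0+\sigma u)=\mathbb E\big[W(u,\xi)\,\mathcal O_{\mathcal K}(\lambda_0+\sigma\xi)\big].$$

A *table* at $\lambda_0$ has rows $j=0,\dots,N-1$ and $b$ columns. Each cell stores fresh independent Gaussians $\xi,\xi'$ and the answers $v=\mathcal O_{\mathcal K}(\lambda_0+\sigma\xi)$ and $v'=\mathcal O_{\mathcal K}(\lambda_0+\sigma\xi')$. Since $\mathbb EW=1$, each cell gives an unbiased estimate of $c(u)$:
$$\frac{v+v'}2+\big(W(u,\xi)-W(u,\xi')\big)\frac{v-v'}2. \tag{2}$$

Given $\theta$, put $\vartheta=(\theta-\lambda_0)/\sigma$. A *run* with batch size $b'\le b$ lets $\hat c_j(u)$ be the mean of (2) over the first $b'$ cells of row $j$. It computes
$$u_0=0,\qquad u_{j+1}=q\big(u_j-\hat c_j(u_j)\big)+\gamma\vartheta, \tag{3}$$
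$$X=\sum_{j<N}\alpha_j\hat c_j(u_j),\qquad V=\sum_{j<N}\alpha_j\hat c_j(0),\qquad \alpha_j=\frac{\gamma q^{N-1-j}}{1-q^N}.$$
The weights $\alpha_j$ sum to one. Algorithm 1 extrapolates $p$ runs to infinite batch size. It makes no new oracle calls.

> **Algorithm 1: Estimate.** Input: $\theta$ and a table.
>
> 1. For $l=1,\dots,p$, perform the run with batch size $b_l=\lceil b/l^2\rceil$, obtaining $X_l$ and $V_l$.
> 2. If some value of $W$ used in these runs lies outside $[1-\varepsilon,1+\varepsilon]$, return $Z=x_0$.
> 3. Otherwise return $Z=V_1+\sum_l\omega_l(X_l-V_l)$, where $\omega_l=\prod_{l'\ne l}b_l/(b_l-b_{l'})$.

**Theorem 1.** *Algorithm 1 always returns a point of $\mathcal K$. Suppose that $Nb\le\nu T$, and that $\theta$ and $\lambda_0$ are fixed with $\|\lambda(\theta)-\lambda_0\|\le r\sigma/4$. Then*
$$\|\mathbb EZ-y(\theta)\|\le\frac{Cp}T,\qquad \mathbb E\|Z-y(\theta)\|^2\le\frac{Cp^6}{kb}.$$

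**Remark 2.** A table costs $\tilde{\mathcal O}(kb)$ oracle calls. Up to logarithms, the variance bound is therefore that of a plain average of all its answers.

Anchors come from a procedure $\mathrm{Anchor}(\theta^\circ)$. It performs (3) with $\lambda_0=\theta=\theta^\circ$, but replaces $\hat c_j(u_j)$ by the mean of $b$ fresh answers $\mathcal O_{\mathcal K}(\theta^\circ+\sigma(u_j+\xi))$. It returns $\theta^\circ+\sigma u_N$.

### Distributed Debiased Projection-Free Algorithm

We divide time into *blocks* of $2\tau$ rounds and *epochs* of $m$ rounds. Here $m$ is the least multiple of $2\tau$ with $\nu m\ge6pNb$, and we set $\sigma=16m/r$. Tables built in one epoch are used throughout the next.

Theorem 1 requires the input to be independent of the table, whereas gradients depend on earlier estimates. We therefore use $p$ levels, as in a Picard iteration. Level $\ell$ has its own table, and within an epoch it uses gradients evaluated at level $\ell-1$.

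> **Algorithm 2: D-DPA, at learner $i$.** Set $x^\ell_{s,i}=x_0$ if $\ell=0$ or if block $s$ lies in the first epoch.
>
> 1. In block $s$, play $x^p_{s,i}$. For each $\ell<p$, sum $\nabla f_{t,i}(x^\ell_{s,i})$ over the rounds of the block.
> 2. In the first half of block $s+1$, average these sums over the network, obtaining $g^\ell_{s,i}$.
> 3. For each block $s$ after the first epoch, do the following in the middle of block $s-1$. For $\ell=1,\dots,p$, form
> $$\theta^\ell_{s,i}=-\sum_{\substack{s'\le s-2\\ s'\text{ before the epoch of }s}}g^{p-1}_{s',i}\;-\sum_{\substack{s'\le s-2\\ s'\text{ in the epoch of }s}}g^{\ell-1}_{s',i}. \tag{4}$$
> Compute $Z^\ell_{s,i}=\mathrm{Estimate}(\theta^\ell_{s,i})$ with the $\ell$-th table for the epoch of $s$.
> 4. In the second half of block $s-1$, average these estimates over the network, obtaining $x^\ell_{s,i}$.
> 5. In the first half of an epoch whose first block is $s$, compute $\mathrm{Anchor}(\theta^p_{s,i})$, where $\theta^p_{1,i}=0$. Then build $p$ independent tables at this anchor for the next epoch.

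Different learners use independent randomness. Step 5 makes $(2p+1)Nb\le\nu m/2$ calls in $m/2$ rounds, so the oracle budget is respected in every round. Every decision is a convex combination of points of $\mathcal K$.

**Theorem 2.** *Let*
$$\sigma_0=\max\Big\{\sqrt{\tfrac{\kappa T}{\nu nw}},\ \big(\tfrac{\tau T}{w\sqrt\nu}\big)^{2/5},\ \tau\Big\},\quad k=\Big\lceil\min\Big\{\sqrt{\nu\sigma_0},\tfrac{\sqrt{\tau T}}{\sigma_0}\Big\}\Big\rceil,\quad b=\Big\lceil\tfrac{9\Gamma\nu\sigma_0}{1+k}\Big\rceil.$$
*Under Assumptions 1 and 2, for every $T$ and every learner $i$, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{Regret}_i]=GD\cdot\tilde{\mathcal O}\Big(n\sqrt{\tau T}+\sqrt{\frac{\kappa nwT}{\nu}}+\frac{nw^{3/5}(\tau T)^{2/5}}{\nu^{1/5}}+n\tau w\Big).$$

**Remark 3.** Take $\nu=1$, $w=\sqrt d$ and gossip communication, as for D-OSPA. The bound $\mathcal O(n^{5/4}\rho^{-1/2}\sqrt d\,T^{2/3})$ is then replaced by
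$$\tilde{\mathcal O}\big(n\rho^{-1/4}\sqrt T+d^{1/4}\sqrt{nT}\big)$$
plus lower-order terms. The improvement does not require a long horizon. If $T\ge\tau w$, each of the four terms is at most $n\sqrt{\tau wT}$. If $T<\tau w$, the trivial bound $\mathcal O(nT)$ is of no larger order. Hence the regret is always $\tilde{\mathcal O}(n\rho^{-1/4}d^{1/4}\sqrt T)$.

**Remark 4.** The oracle budget is that of D-OSPA, but other costs are higher. In each round a learner evaluates $p$ gradients and sends messages of $p$ vectors. Its memory, and its arithmetic per block, are $\tilde{\mathcal O}(\nu\sigma_0d)$. We have not optimized the logarithmic factors.

### Lower Bound

We consider randomized algorithms that know the graph, the parameters and $x_0$, and otherwise access $\mathcal K$ only through the oracle. They must be feasible almost surely on every instance satisfying Assumptions 1 and 2. Losses are revealed as functions on $\mathbb R^d$, and messages may be arbitrary.

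**Theorem 3.** *Fix a connected graph of diameter $\Delta$, parameters $w\ge1$ and $\kappa\in[0,1]$, and $T\ge\max\{w^3,\Delta\}$. Consider any algorithm that makes at most $\nu nT$ oracle calls in total, at any learners and times. There are an instance, in some dimension, and a learner $i$ such that*
$$\mathbb E[\mathrm{Regret}_i]\ge\frac{GD}C\Big(n\sqrt{\Delta T}+\frac{\sqrt{\kappa nwT/\nu}}{\log^{1/4}(\nu nT)}\Big).$$

For $\tau=2\Delta$ and $T\ge w^6+\Delta w^2$, the last two terms in Theorem 2 are $\mathcal O(n\sqrt{\tau T})$. This gives the following.

**Corollary 1.** *On every connected graph and for all $T\ge w^6+\Delta w^2$, the minimax value of $\max_i\mathbb E[\mathrm{Regret}_i]$ is*
$$GD\cdot\tilde\Theta\big(n\sqrt{\Delta T}+\sqrt{\kappa nwT/\nu}\big).$$

**Remark 5.** Per local loss, the oracle term is $\sqrt{\kappa wT/(\nu n)}$. It depends only on the total number of calls per round, which is a linear speedup. Up to logarithms, linear optimization is as good as projection exactly when $\nu n\Delta\ge\kappa w$.

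## Theoretical Analysis

For a random vector $X$, write $\|X\|_{(a)}=(\mathbb E\|X\|^a)^{1/a}$. We use the following known inequality (Ricard and Xu 2016; Huang et al. 2022). If $X,Y$ take values in a Euclidean space, $a\ge2$ and $\mathbb E[Y\mid X]=0$, then
$$\|X+Y\|_{(a)}^2\le\|X\|_{(a)}^2+(a-1)\|Y\|_{(a)}^2. \tag{5}$$

### Proof of Theorem 1

The plan is to multiply the sampling noise by a complex number $z$ and show that (3) remains stable. A run is then very close to its Taylor polynomial in $z$. The mean of that polynomial is a polynomial in $1/b'$, whose nonconstant terms the weights $\omega_l$ cancel.

**Lemma 1.** *We have $\sum_l\omega_l=1$, $\sum_l\omega_lb_l^{-a}=0$ for $1\le a<p$, and $|\omega_l|\le4$. Moreover, $Z\in\mathcal K$.*

*Proof.* The $\omega_l$ are the Lagrange weights for evaluation at $0$ from the nodes $1/b_l$, which gives the identities. Without rounding, $|\omega_l|$ would equal
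$$\prod_{l'\neq l}\frac{l'^2}{|l'^2-l^2|}=\frac{2(p!)^2}{(p-l)!\,(p+l)!}\le2.$$
Rounding changes each $b_l$ and each $b_l-b_{l'}$ by a relative amount of at most $p^3/b\le1/(4p)$. It therefore increases $|\omega_l|$ by a factor of at most $2$.

In Step 3, a cell of row $j$ contributes $\frac{\alpha_j}b\big(\frac{v+v'}2+t\frac{v-v'}2\big)$ for some $t$ with
$$|t|\le2\varepsilon\sum_l|\omega_l|\,b/b_l\le8p^3\varepsilon=1.$$
So $Z$ is a convex combination of oracle answers. ∎

For real $u$, the Jacobian $\nabla c(u)$ is positive semidefinite because $\Phi$ is convex. Also,
$$\nabla c(u)g=\mathbb E[\langle g,\xi\rangle\,\mathcal O_{\mathcal K}(\lambda_0+\sigma(u+\xi))].$$
Hence $0\preceq\nabla c(u)\preceq I$, and
$$U(u)=q(u-c(u))+\gamma\vartheta$$
is a $q$-contraction of $\mathbb R^d$. By (1), its fixed point is $u^*=(\lambda(\theta)-\lambda_0)/\sigma=\vartheta-ky(\theta)$. The functions $W$, $c$, $\hat c_j$ and $U$ extend to entire functions of $u\in\mathbb C^d$.

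**Lemma 2.** *The map $U$ is $(1-\gamma/2)$-Lipschitz on $\{u\in\mathbb C^d:\|u\|\le r\}$. For real $u$ in this ball, $\Pr(|W(u,\xi)-1|>\varepsilon)\le2e^{-L}$.*

*Proof.* Let $g$ range over the four vectors $\pm\mathrm{Re}\,u$ and $\pm\mathrm{Im}\,u$. Put $t(\xi)=\max_g\langle g,\xi\rangle$ and $B=\{\xi:t(\xi)>\varepsilon/4\}$. Outside $B$, the exponent of $W$ has modulus at most $\sqrt2\,\varepsilon/4+r^2/2\le\varepsilon/2$, so $|W-1|\le\varepsilon$. Since $\varepsilon^2/(32r^2)\ge L$, the Gaussian tail bound gives the second claim.

On $B$, with $a=\varepsilon/(4r^2)\ge1$, we have
$$|W-1|\le3e^{t}\le3e^{at-(a-1)\varepsilon/4}\le3e^{a^2r^2/2-(a-1)\varepsilon/4}\sum_gW(ag,\xi)\le4e^{-L}\sum_gW(ag,\xi). \tag{6}$$

The distributional Hessian of the convex function $\xi\mapsto h(\lambda_0+\sigma\xi)/\sigma$ is a measure with positive semidefinite matrix values. Let $\Lambda$ be this measure multiplied by the standard Gaussian density. Then $\nabla c(u)=\int W(u,\xi)\,d\Lambda$ for real $u$, and by analytic continuation for complex $u$.

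Write $H=\nabla c(0)$ and $\nabla c(u)=A_1+A_2$, where
$$A_1=H+\int_{B^c}(W-1)\,d\Lambda,\qquad A_2=\int_B(W-1)\,d\Lambda.$$
By Cauchy–Schwarz, (6) and $\nabla c(ag)\preceq I$, we have $\|A_2\|\le16e^{-L}$. Cauchy–Schwarz also gives
$$|x_1^*(A_1-H)x_2|\le\varepsilon\|H^{1/2}x_1\|\,\|H^{1/2}x_2\|\qquad(x_1,x_2\in\mathbb C^d).$$
It follows that $\mathrm{Re}\,x^*A_1x\ge(1-\varepsilon)x^*Hx$ and, using $H\preceq I$, that $\|A_1x\|^2\le(1+\varepsilon)^2x^*Hx$. As $(1+\varepsilon)^2\le2(1-\varepsilon)$, we get $\|I-A_1\|\le1$. Therefore
$$\|\nabla U(u)\|\le q(1+16e^{-L})\le1-\gamma/2,$$
where the last step uses $1+k\le\nu T\le2^p$. ∎

Fix one run, with batch size $b'\ge b/p^2$, and let $e_j=\hat c_j-c$. For a fixed complex $u$ with $\|u\|\le r$, we have $\|W(u,\xi)\|_{(L)}\le e^{(L+1)r^2/2}\le2$. So the estimate (2) has $L$-th moment norm at most $5$, and (5) yields
$$\mathbb E\,e_j(u)=0,\qquad\|e_j(u)\|_{(L)}\le10\sqrt{L/b'}. \tag{7}$$

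For $z\in\mathbb C$, define the entire functions
$$u_0(z)=0,\qquad u_{j+1}(z)=U(u_j(z))-zq\,e_j(u_j(z)),\qquad Y_j(z)=u_j(z)-u_j(0).$$
The actual run corresponds to $z=1$. The sequence $u_j(0)$ is deterministic, and $\|u_j(0)\|\le2\|u^*\|\le r/2$. Let $R\in(0,\infty]$ be the largest radius such that $\|Y_j(z)\|\le r/2$ for all $j\le N$ and $|z|\le R$.

**Lemma 3.** *Let $\delta=120Lr^{-1}\sqrt{(1+k)/b'}$, which is at most $1/6$. Then $\Pr(R<s)\le(s\delta)^L$ for every $s>0$.*

*Proof.* Put $s_j=s(2-j/N)$. Let $\mathcal A_j$ be the event that $\|Y_{j'}(z)\|\le r/2$ for all $j'\le j$ and $|z|\le s_{j'}$. This event depends only on the rows before row $j$, and $\mathcal A_0$ is certain.

Fix $z$, and put $a_0=0$ and $a_{j+1}=\|\mathbf 1_{\mathcal A_j}Y_{j+1}(z)\|_{(L)}$. As long as $|z|\le s_j$, Lemma 2, (5) and (7) give
$$a_{j+1}^2\le(1-\gamma/2)\,a_j^2+400s^2L^2/b'.$$
Hence $a_{j+1}\le30sL\sqrt{(1+k)/b'}=s\delta r/4$ whenever $|z|\le s_j$.

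The function $\|Y_{j+1}(z)\|^L$ is subharmonic. By the Poisson formula, its maximum on $|z|\le s_{j+1}$ is at most $\frac{s_j+s_{j+1}}{s_j-s_{j+1}}\le4N$ times its mean on $|z|=s_j$. Markov's inequality now gives
$$\Pr(\mathcal A_j\setminus\mathcal A_{j+1})\le4N(s\delta/2)^L.$$
Finally, $\mathcal A_N$ implies $R\ge s$. Summing over $j$ and using $4N^2\le2^L$ proves the claim. ∎

Expand $Y_N(z)=\sum_{a\ge1}Y_{N,a}z^a$. Cauchy's estimate gives $\|Y_{N,a}\|\le(r/2)R^{-a}$. Integrating the tail bound in Lemma 3 gives $\mathbb ER^{-a}\le2\delta^a$ for $a\le L/2$. Thus $\Pi=\sum_{a=1}^pY_{N,a}$ satisfies
$$\|\Pi\|_{(4)}\le2r\delta\le Cp^2\sqrt{k/b},\qquad\|Y_N(1)-\Pi\|\le2^{-p}\ \text{ on }\{R\ge2\}. \tag{8}$$

**Lemma 4.** *The mean $\mathbb E\Pi$ is a polynomial in $1/b'$ of degree less than $p$. Its constant term is zero, and its coefficients do not depend on $b'$.*

*Proof.* Compare the coefficients of $z^a$ in the recursion and use induction on $j$. This shows that $Y_{N,a}$ is a homogeneous polynomial of degree $a$ in the values and partial derivatives of the $e_j$ at the deterministic points $u_j(0)$. The coefficients are deterministic and do not depend on $b'$.

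Each variable of this polynomial is an average, over $b'$ independent and identically distributed columns, of centered random variables with finite moments of all orders. Expand a product of $a$ such averages, and group the terms by which column indices coincide. Its expectation has the form
$$(b')^{-a}\sum_\pi C_\pi\,b'(b'-1)\cdots(b'-|\pi|+1).$$
Here $\pi$ ranges over the partitions of $\{1,\dots,a\}$ without singletons, and $C_\pi$ does not depend on $b'$. Since $1\le|\pi|\le a/2$, only the powers $1,\dots,a-1$ of $1/b'$ occur. ∎

We now complete the proof of the theorem. Unrolling (3) gives $u_N=(1-q^N)(\vartheta-kX)$. The same identity holds for the noiseless run, whose output we call $\bar X$. Since $\|u_N(0)-u^*\|\le q^N\|u^*\|$ and $q^N\le e^{-L}$,
$$\|\bar X-y(\theta)\|\le e^{-L},\qquad X=\bar X-\frac{Y_N(1)}{k(1-q^N)}.$$
Let $\Pi_l$ be the vector $\Pi$ of run $l$, and define
$$Z^\circ=\bar X+V_1-\sum_l\omega_lV_l-\frac{\sum_l\omega_l\Pi_l}{k(1-q^N)}.$$
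Every $V_l$ has mean $c(0)$, and variance at most $\sum_j\alpha_j^2/b_l\le2\gamma p^2/b$. Lemmas 1 and 4 and (8) therefore give
$$\mathbb EZ^\circ=\bar X,\qquad\|Z^\circ-\bar X\|_{(2)}\le Cp^3/\sqrt{kb},\qquad\|Z^\circ\|_{(4)}\le Cp.$$

Let $\mathcal E$ be the event that $R\ge2$ in every run and Algorithm 1 reaches Step 3. If $R\ge2$, then every iterate satisfies $\|u_j\|\le r$. Moreover, $u_j$ is independent of row $j$. Lemmas 2 and 3 thus give
$$\Pr(\mathcal E^c)\le pe^{-L}+4pNb\,e^{-L}\le2^{-4p}.$$
On $\mathcal E$, (8) gives $\|Z-Z^\circ\|\le Cp2^{-p}$. Outside $\mathcal E$, we have $\|Z-Z^\circ\|\le1+\|Z^\circ\|$. By Hölder's inequality, $\|Z-Z^\circ\|_{(2)}\le Cp2^{-p}$. Both claims follow from $2^{-p}\le1/(\nu T)\le1/(kb)$. ∎

### Proof of Theorem 2

Since $(1+k)^2\le9\nu\sigma_0$, the requirement $b\ge\Gamma(1+k)$ holds. We also have
$$kb\ge\nu\sigma_0,\qquad\sigma_0\le m\le\sigma=\tilde{\mathcal O}(\sigma_0). \tag{9}$$
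If $m>T$, the trivial bound $2nT$ suffices. So assume $m\le T$, which implies $Nb\le\nu T$. We pad the last block with zero losses.

**Lemma 5.** *For fixed $\theta^\circ$, we have $\|\mathrm{Anchor}(\theta^\circ)-\lambda(\theta^\circ)\|\le r\sigma/8$ with probability at least $1-e^{-L}$.*

*Proof.* The procedure iterates $u_{j+1}=U(u_j)-qe_j$ in $\mathbb R^d$. The noise $e_j$ is conditionally centered, and $\|e_j\|_{(L)}\le2\sqrt{L/b}$ by (5). Also $\|u^*\|\le k$ and $q^2/(1-q^2)\le k$. Comparing with the noiseless iteration and applying (5) gives
$$\|u_N-u^*\|_{(L)}\le2L\sqrt{k/b}+ke^{-L}\le r/180.$$
Markov's inequality finishes the proof. ∎

Let $F_s$ be the sum of $f_t/n$ over block $s$. It is $2\tau$-Lipschitz and $2\tau\kappa$-smooth. Define the virtual quantities
$$x^\ell_s=\frac1n\sum_iZ^\ell_{s,i},\qquad g^\ell_s=\nabla F_s(x^\ell_s),$$
with $x_s^\ell=x_0$ for $\ell=0$ and in the first epoch. Define $\theta^\ell_s$ from the $g_s^\ell$ by (4). Definition 2 gives, in turn,
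$$\|x^\ell_{s,i}-x^\ell_s\|\le T^{-2},\qquad\|g^\ell_{s,i}-g^\ell_s\|\le4\tau T^{-2},\qquad\|\theta^\ell_{s,i}-\theta^\ell_s\|\le2/T. \tag{10}$$

Fix an epoch after the first. Let $\mathcal F_\ell$ be the $\sigma$-field generated by the Gaussians that all learners use for:

- the anchors and tables serving earlier epochs;
- the anchors serving this epoch;
- the tables of levels below $\ell$ serving this epoch.

By induction on $\ell$, the anchors, $x_s^{\ell-1}$, $\theta_s^\ell$ and $\theta^\ell_{s,i}$ are $\mathcal F_\ell$-measurable for every block $s$ of the epoch. The Gaussians in the level-$\ell$ tables are independent of $\mathcal F_\ell$ and of each other.

**Lemma 6.** *Let $\eta=p^3/\sqrt{nkb}+p/T$. For every block $s$ of this epoch,*
$$\big\|\mathbb E[x^p_s\mid\mathcal F_p]-y(\theta^p_s)\big\|_{(2)}\le Cp/T,\qquad\|x^p_s-x^{p-1}_s\|_{(2)}\le C\eta.$$

*Proof.* Each $\theta^\ell_{s,i}$ differs from the input $\theta^\circ$ of learner $i$'s anchor by the gradients of at most $2m$ rounds. Hence
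$$\|\lambda(\theta^\ell_{s,i})-\lambda(\theta^\circ)\|\le2m=r\sigma/8.$$
If this anchor satisfies the conclusion of Lemma 5, Theorem 1 applies to $Z^\ell_{s,i}$ conditionally on $\mathcal F_\ell$. Otherwise the error is still at most $2$, and this happens with probability at most $e^{-L}$.

The $n$ estimates are conditionally independent, so their conditional variances add. Together with (10), this gives, for $1\le\ell\le p$,
$$\big\|\mathbb E[x^\ell_s\mid\mathcal F_\ell]-y(\theta^\ell_s)\big\|_{(2)}\le Cp/T,\qquad\|x^\ell_s-y(\theta^\ell_s)\|_{(2)}\le C\eta.$$

Let $M_\ell$ be the maximum of $\|x_s^\ell-x_s^{\ell-1}\|_{(2)}$ over the epoch. By (4) and smoothness, $\|\theta^{\ell+1}_s-\theta^\ell_s\|_{(2)}\le mM_\ell$. Since $y$ is $1/(k\sigma)$-Lipschitz and $m/(k\sigma)\le1/2$,
$$M_{\ell+1}\le C\eta+M_\ell/2.$$
As $M_1\le2$, we conclude that $M_p\le C\eta$. ∎

Write $g_s=g_s^{p-1}$, and let $x^*$ be the best fixed decision. Smoothness and convexity at $x_s^{p-1}$ give
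$$F_s(x^p_s)-F_s(x^*)\le\langle g_s,y(\theta^p_s)-x^*\rangle+\langle g_s,x^p_s-y(\theta^p_s)\rangle+\tau\kappa\|x^p_s-x^{p-1}_s\|^2. \tag{11}$$
We sum (11) over the at most $T/\tau$ blocks.

The second term contributes at most $2m$ in the first epoch. In later epochs $g_s$ is $\mathcal F_p$-measurable, so Lemma 6 bounds the remaining expected contribution by $Cp$. By Lemma 6 again, the third term contributes at most $C\kappa T\eta^2$ in expectation.

For the first term, let $\Theta_s=-\sum_{s'<s}g_{s'}$, so that $\|\Theta_s-\theta_s^p\|\le2\tau$. Smoothness of $\Psi$ gives
$$\langle g_s,y(\theta^p_s)\rangle\le\Psi(\Theta_s)-\Psi(\Theta_{s+1})+\frac{6\tau^2}{k\sigma}.$$
We have $\Psi(0)\le\Phi(0)\le\sigma w$. Also, $\Phi(\lambda)\ge\langle\lambda,x^*\rangle$ implies $\Psi(\theta)\ge\langle\theta,x^*\rangle-k\sigma/2$. After telescoping, the first term contributes at most $\sigma w+k\sigma/2+6\tau T/(k\sigma)$.

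Combining these bounds with (9) and (10), we obtain
$$\frac{\mathbb E[\mathrm{Regret}_i]}n=\tilde{\mathcal O}\Big(\sigma_0w+k\sigma_0+\frac{\tau T}{k\sigma_0}+\frac{\kappa T}{\nu n\sigma_0}\Big).$$
The choices of $k$ and $\sigma_0$ give
$$k\sigma_0\le\sqrt{\tau T}+\sigma_0,\qquad\frac{\tau T}{k\sigma_0}\le\sqrt{\tau T}+\frac{\tau T}{\sqrt\nu\,\sigma_0^{3/2}}\le\sqrt{\tau T}+\sigma_0w,\qquad\frac{\kappa T}{\nu n\sigma_0}\le\sigma_0w.$$
The regret is therefore $\tilde{\mathcal O}(n\sqrt{\tau T}+n\sigma_0w)$, which is the stated bound. ∎

### Proof of Theorem 3

It suffices to prove the two terms separately. We draw the losses at random before the game; some realization is at least as hard as the average.

**The network term.** We adapt the delay argument of Wan et al. (2024). Take two vertices at distance $\Delta$. For one of them, say $i$, there is a set $S$ of at least $n/2$ vertices at distance at least $H=\lceil\Delta/2\rceil$ from $i$.

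Let $\mathcal K=[-1,1]$, and form $\lfloor T/H\rfloor$ phases of $H$ rounds. In phase $j$, the learners in $S$ receive the loss $\chi_jx$, where the $\chi_j$ are independent uniform signs. All other losses are zero.

No information about $\chi_j$ reaches learner $i$ before its last decision in phase $j$. Its expected loss is therefore zero. By Khintchine's inequality, its expected regret is
$$|S|\,H\,\mathbb E\Big|\sum_j\chi_j\Big|\ge n\sqrt{\Delta T}/C.$$

**The oracle term.** We use the product construction of Aggarwal (2026), with the cube shrunk to meet the width constraint. Let $Q=\nu nT$ and $d_0=\lceil8\ln(4Q+4)\rceil$. If $\kappa w<2\nu n\sqrt{d_0}$, the network term already dominates. So assume $\kappa w\ge2\nu n\sqrt{d_0}$, and set
$$J=\Big\lfloor\sqrt{\frac{Qw}{\kappa\sqrt{d_0}}}\Big\rfloor,\qquad m_0=\frac{4Q}J,\qquad d_1=\lceil8m_0\rceil,\qquad a=\frac{\kappa}{4m_0\sqrt{d_0}}.$$
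Then $1\le J\le w\sqrt T\le T$. Let
$$\mathcal K=\Big\{(u_1,\dots,u_J,z):\ u_j\in[-a,a]^{d_0},\ z\in\mathbb R_+^{d_1},\ \textstyle\sum_lz_l=\frac12\Big\}.$$
The cube has squared radius
$$a^2Jd_0=\frac{\kappa^2J^3}{256Q^2}\le\frac{\sqrt{\kappa w^3/Q}}{256}\le\frac1{256},$$
so $\mathcal K$ lies in the unit ball. Its Gaussian width is at most $aJd_0+\sqrt{\ln d_1}\le w/16+\sqrt{d_0}\le w$. Let $x_0$ be a vertex, and let the oracle return the first maximizing vertex in a fixed order.

Form $J$ phases of $\lfloor T/J\rfloor$ rounds, followed by zero losses. In phase $j$, every learner receives
$$f(u,z)=-\frac{\langle\chi_j,u_j\rangle}{2\sqrt{d_0}}+\frac\kappa2\|z\|^2,$$
where the $\chi_j$ are independent and uniform on $\{\pm1\}^{d_0}$. Assumption 2 holds. The point with $u_j=a\chi_j$ for all $j$ and uniform $z$ minimizes both parts of every loss. Hence every round has nonnegative regret.

Almost surely, every decision lies in the convex hull of $x_0$ and the answers received so far anywhere in the network. The argument is that of Aggarwal. Each set of vertices containing $x_0$ spans an admissible instance, with the same losses and the same vertex order. There are finitely many such instances, so for almost every seed the algorithm is feasible on all of them. On the instance spanned by $x_0$ and the answers actually received, the execution up to the current decision is identical. This proves the claim.

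Call $x_0$, and the answers obtained before the first loss of phase $j$ is revealed, *old*. They are independent of $\chi_j$. By Hoeffding's inequality, with probability at least $1-(Q+1)e^{-d_0/8}\ge3/4$, every old vertex satisfies $\langle\chi_j,u_j\rangle\le ad_0/2$.

Call phase $j$ *hard* if this event occurs and at most $m_0$ further calls are made during the phase. At most $J/4$ phases contain more than $m_0$ calls. So the expected number of hard phases is at least $J/2$.

Consider a decision in a hard phase, written as a convex combination of known vertices.

- If old vertices have total weight at least $1/2$, the linear part exceeds its minimum by at least $a\sqrt{d_0}/8=\kappa/(32m_0)$.
- Otherwise, $z$ has mass at least $1/4$ on at most $m_0$ coordinates. The quadratic part then exceeds its minimum by at least $\kappa/(32m_0)-\kappa/(8d_1)\ge\kappa/(64m_0)$.

Every learner therefore has expected regret at least
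$$n\cdot\frac J2\Big\lfloor\frac TJ\Big\rfloor\cdot\frac{\kappa}{64m_0}\ge\frac{\kappa J}{1024\,\nu}\ge\frac{\sqrt{\kappa nwT/\nu}}{C\,d_0^{1/4}}.\qquad∎$$

## Conclusion and Future Work

For smooth losses and $T\ge w^6+\Delta w^2$, we have determined the minimax regret of distributed projection-free online learning on every connected graph, up to logarithmic factors. The network cost and the oracle cost add, and the oracle cost enjoys a linear speedup in the number of learners.

Several questions remain open. We do not know whether the two lower-order terms in Theorem 2 are necessary for shorter horizons. Our optimality statement concerns sets of a given Gaussian width, and we do not claim it for a given dimension. The guarantees hold in expectation against oblivious adversaries. Finally, it would be useful to attain them with memory close to $\mathcal O(d)$.
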